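\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathbf W}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\Rh}{\widehat{\mathbf R}}
\newcommand{\Rb}{\overline{\mathbf R}}
\newcommand{\Rt}{\widetilde{\mathbf R}}
\newcommand{\Ent}{\mathrm H}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The joint limit in trajectory inference:\\ sharp conditions for the consistency of global Waddington-OT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
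\maketitle

\begin{abstract}
The global Waddington-OT estimator of Lavenant, Zhang, Kim and Schiebinger recovers the law of a gradient diffusion on a compact $d$-dimensional manifold from samples of its marginals. They proved narrow consistency when the number of time-points goes to infinity first, and the penalty $\lambda$ and the bandwidth $h$ go to zero afterwards. We let the three parameters vary together. With $n$ samples, the estimator converges in total variation as soon as $\lambda,h\to0$ and $n\lambda^2h^{d/2}\to\infty$. For smooth diffusions sampled on a regular grid, with $\lambda$ in an explicit polynomial range, we show that this condition is sharp, and we find the limit for every sequence of bandwidths. Narrow consistency is not monotone in $h$. It fails when $n\lambda h^{d/2}$ is of order one, returns for smaller bandwidths, and is lost again when $h$ is exponentially small in $1/\lambda$.
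\end{abstract}

\section{Introduction}

Sequencing a cell destroys it. A time course of single-cell measurements is therefore a series of unrelated samples, and the paths that the cells followed have to be inferred \cite{WOT}. Lavenant, Zhang, Kim and Schiebinger \cite{LZKS} treat this as the estimation of a law on paths. They propose a convex estimator, global Waddington-OT (gWOT), and their main theorem says that it is consistent even with one cell per time-point.

That theorem concerns an iterated limit: the amount of data becomes infinite before the two tuning parameters are sent to zero. It does not say how to tune them for a given amount of data. Remark~2.6 of \cite{LZKS} asks whether a joint limit can be taken, and suggests that the order of the limits cannot be reversed. We answer both questions. In a polynomial range of penalties we also determine exactly which bandwidths give consistency, and what the estimator converges to for the others.

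\subsection{Mathematical setup}

The state space $\X$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. The ground truth $\P$ is the law on $\Omega=C([0,1],\X)$ of
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla\Psi(t,X_t)\dd t+\sigma\dd B_t ,
\end{equation}
where $\sigma>0$ is known. At each of the times $0\le t_1<\dots<t_T<1$ we observe $N_i\ge1$ samples from the marginal $\P_{t_i}$. All samples are independent. We set $\omega_i=t_{i+1}-t_i$, with $t_{T+1}=1+t_1$ so that $\sum_i\omega_i=1$. The effective sample size is
\[
n=\Big(\sum_{i=1}^T\frac{\omega_i^2}{N_i}\Big)^{-1}.
\]
The design is \emph{regular} if $t_i=(i-\frac12)/T$ and $N_i=N$ for all $i$. Then $n=NT$.

\subsection{Inference goal}

Let $\W$ be the law of the stationary Brownian motion on $\X$ with diffusivity $\sigma^2$, and let $\Ent$ denote relative entropy. Let $\hat\rho^{\,h}_{t_i}$ be the empirical measure at time $t_i$, smoothed by running the heat flow for a time $h$. The gWOT estimator $\Rh$ is the unique minimizer, among probability measures on $\Omega$, of
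\begin{equation}\label{eq:gwot}
\R\mapsto\sigma^2\Ent(\R|\W)+\frac1\lambda\sum_{i=1}^T\omega_i\,\Ent\big(\hat\rho^{\,h}_{t_i}\,\big|\,\R_{t_i}\big).
\end{equation}
Theorem~2.3 of \cite{LZKS} states that $\lim_{\lambda,h\to0}\lim_{T\to\infty}\Rh=\P$ narrowly, almost surely. Here the design and the parameters $\lambda,h\in(0,1]$ all depend on $T$, and we ask when $\Rh\to\P$.

\subsection{Summary of contribution}

\subsubsection{A joint limit in total variation}

The first result needs no more regularity than \cite{LZKS}, and it strengthens the topology.

\begin{theorem}[See Theorem~\ref{thm:joint}]
If the times become dense, $\lambda,h\to0$ and $n\lambda^2h^{d/2}\to\infty$, then $\|\Rh-\P\|_\TV\to0$ in probability.
\end{theorem}

\subsubsection{The limit for every bandwidth}

Our main result shows that this threshold is sharp, and describes everything below it.

\begin{theorem}[See Theorems~\ref{thm:main} and~\ref{thm:limit}]
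Let $\P$ be smooth with $\Psi(1,\cdot)$ not constant, and let the design be regular. Suppose that $\lambda,h\to0$ with $T\lambda^2\to\infty$ and $n\lambda^{2+3d/2}\to\infty$. Then the limits of $\Rh$ are as follows.
\begin{center}\upshape\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Bandwidth & Limit\\ \hline
$nh^{d/2}\gg\lambda^{-2}$ & $\P$, in total variation\\
$\lambda^{-1}\ll nh^{d/2}\lesssim\lambda^{-2}$ & $\P$, narrowly but not in total variation\\
$nh^{d/2}\asymp\lambda^{-1}$ & a gradient diffusion different from $\P$\\
$e^{-o(1/\lambda)}\le nh^{d/2}\ll\lambda^{-1}$ & $\P$, narrowly but not in total variation\\
$-\log(nh^{d/2})\asymp1/\lambda$ & a penalized fit to the marginals of $\P$, different from $\P$\\
$-\log(nh^{d/2})\gg1/\lambda$ & $\W$
\end{tabular}
\end{center}
\end{theorem}

For example, take one sample per time-point, $\lambda=T^{-u}$ with $0<u<2/(4+3d)$, and $h^{d/2}=T^{-v}$ with $v>0$. Then gWOT is consistent in total variation if and only if $v<1-2u$. It is narrowly consistent if and only if $v\neq1-u$.

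\subsubsection{Spikes}

The following picture guides the proof. Each sample carries the weight $\theta=1/(\sigma^2\lambda n)$ relative to the entropy, and the marginal of $\Rh$ responds with a spike of width $\sqrt h$ around it. The spike sits on an ambient density $s$, and its shape depends on the ratio $a/s$, where $a\asymp\theta h^{-d/2}$.

For small $a$ the spike has mass $\theta$, and for large $a$ it has mass $\theta/\log a$, to leading order. In both cases the mass does not depend on $s$, so all samples pull equally and the marginals come out right. For $a$ of order one, samples in dense regions pull harder than samples in sparse regions, and the limit is distorted. Finally, a typical path meets about $1/(\lambda\log(2+a))$ spikes. This number, rather than $1/\lambda$, is the effective weight of the data, and it must diverge.

\subsection{Organization of the article}

Section~\ref{sec:theory} contains the precise statements and their proofs. Section~\ref{sec:disc} lists what remains open. The known results that we use are stated in Appendix~\ref{app}.

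\subsection{Related work}

\paragraph{Trajectory inference by entropy minimization.}
The closest work is \cite{LZKS}. We take from it the estimator, the variational characterization of $\P$, and a contraction estimate for the heat flow. Its consistency theorem was extended to partial observations in \cite{GCG}. A variant of \eqref{eq:gwot}, with the kernel inside the logarithm, can be computed by mean-field Langevin dynamics \cite{CZHS,CCF}. For that variant, Yao, Nitanda, Chen and Yang \cite{YNCY} prove finite-sample rates with $\lambda\to0$. Their kernel is fixed, and their bounds concern the smoothed marginals rather than the law on paths.

\paragraph{Other quantitative results.}
Yao, Kim and Schiebinger study Schr\"odinger bridges with many prescribed marginals. They obtain a rate when the marginals are exact \cite{YKS1}, and stability under perturbations with densities bounded above and below \cite{YKS2}. Yi, Balakrishnan and Mena \cite{YBM} find the minimax rate for estimating a velocity field from snapshots, using a sieve estimator. None of these works treats the joint limit of \eqref{eq:gwot}.

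\paragraph{Ideas from other fields.}
Spikes at data points are a known failure of variational methods in semi-supervised learning \cite{ST,CST}. A new term that appears at a critical size of small inclusions is familiar from homogenization \cite{CM}. Our lower bound adapts two tools from the theory of directed polymers, the annealed bound and the size-biased, or planted, law \cite{CC,Z}. Lemma~\ref{lem:dev} follows the pattern of PAC-Bayesian inequalities \cite{Cat}.

\section{Theoretical results: the joint limit of the estimator}\label{sec:theory}

\paragraph{Setting and notations.}
We write $|\X|$ for the Riemannian volume of $\X$ and $\mathrm dx$ for the normalized volume measure. Measures on $\X$ are identified with their densities. The heat flow $\Phi_h=e^{h\Delta}$ has kernel $k_h(x,y)$, and $p_t=k_{\sigma^2t/2}$ is the transition density of $\W$. We put $\rho_t=\P_t$ and $\rho^h_t=\Phi_h\rho_t$. The symbol $\E$ denotes expectation over the data, while $\R(F)$ is the integral of a path functional $F$. Total variation is normalized to lie in $[0,1]$. All limits are taken as $T\to\infty$. Constants $C$ may change from line to line, and never depend on $T$, the $N_i$, $\lambda$ or $h$.

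We list the samples as pairs $(\tau_j,Y_j)$ of a time and a position. A sample taken at $t_i$ has weight $w_j=\omega_i/N_i$, so that $\sum_jw_j=1$ and $\sum_jw_j^2=1/n$. Set $\beta=1/(\sigma^2\lambda)$ and $\theta_j=\beta w_j$. Dividing \eqref{eq:gwot} by $\sigma^2$ and dropping a constant, we see that $\Rh$ minimizes
\[
J(\R)=\Ent(\R|\W)-\sum_j\theta_j\int k_h(x,Y_j)\log\R_{\tau_j}(x)\dd x .
\]
As the unique minimizer of a jointly lower semicontinuous functional, $\Rh$ is a measurable function of the data. Each integral above is at most $\log\max k_h$, and $J(\Rh)\le J(\W)=0$. So for fixed $T$ all the terms of $J(\Rh)$ are bounded random variables.

A \emph{smooth gradient diffusion} is the law of \eqref{eq:sde} with $\Psi\in C^\infty([0,1]\times\X)$ and a smooth positive initial density. Its marginals are smooth and positive on $[0,1]\times\X$.

\paragraph{Statement of the results.}

\begin{theorem}\label{thm:joint}
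Let $\P$ be any law on $\Omega$ with $\Ent(\P|\W)<\infty$, and let $\P^*$ minimize $\Ent(\cdot|\W)$ among the laws with the same marginals as $\P$. Assume that
\[
\max_i\omega_i\to0,\qquad\lambda\to0,\qquad h\to0,\qquad n\lambda^2h^{d/2}\to\infty .
\]
Then $\|\Rh-\P^*\|_\TV\to0$ and $\Ent(\Rh|\W)\to\Ent(\P^*|\W)$ in probability. Both limits hold almost surely if $n\lambda^2h^{d/2}/(\log T)^2\to\infty$.
\end{theorem}

Under the hypotheses of \cite{LZKS}, namely $\Psi\in C^2$ and $\P_0$ of finite entropy, we have $\P^*=\P$ by \ref{A:gir}. For the converse we use the regular design, and assume
\begin{equation}\label{eq:slow}
T\lambda^2\to\infty,\qquad n\lambda^{2+3d/2}\to\infty .
\end{equation}
When $N=1$ the second condition implies the first. There is no assumption on $h$.

\begin{theorem}\label{thm:main}
Let $\P$ be a smooth gradient diffusion such that $\Psi(1,\cdot)$ is not constant. Assume that the design is regular and that \eqref{eq:slow} holds.
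\begin{enumerate}[label=(\roman*)]
\item $\Rh\to\P$ narrowly in probability if and only if
\begin{equation}\label{eq:iff}
h\to0,\qquad\lambda\log\Big(2+\frac1{n\lambda h^{d/2}}\Big)\to0,\qquad\big|\log(n\lambda h^{d/2})\big|\to\infty .
\end{equation}
\item $\|\Rh-\P\|_\TV\to0$ in probability if and only if $\lambda\to0$, $h\to0$ and $n\lambda^2h^{d/2}\to\infty$.
\end{enumerate}
\end{theorem}

The hypothesis on $\Psi(1,\cdot)$ is used only for necessity. It excludes cases such as $\P=\W$, where a badly tuned estimator is right by accident.

Theorem~\ref{thm:main} follows from a description of all possible limits. For $b\ge0$ let $f(b)\ge1$ be the solution of $f\log f=b$, and define
\[
g=f-1,\qquad G(u)=\int_{\mathbb R^d}g\big(ue^{-\pi|z|^2}\big)\dd z,\qquad\varphi_a(s)=\frac{G(a/s)}{G(a)}\quad(0<a,s<\infty).
\]
We set $\varphi_0(s)=\varphi_\infty(s)=1/s$ and $U_a(s)=-\int_1^s\varphi_a$. In the regular design every $\theta_j$ equals $\theta=\beta/n$. The two parameters that govern the limit are
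\[
a=\frac{\theta\,|\X|}{(4\pi h)^{d/2}},\qquad K=\frac{\beta\,G(a)}{a}.
\]
By Lemma~\ref{lem:g} below,
\begin{equation}\label{eq:aK}
a\asymp\frac1{n\lambda h^{d/2}},\qquad K\asymp\frac1{\lambda\log(2+a)} .
\end{equation}

\begin{theorem}\label{thm:limit}
Let $\P$ be a smooth gradient diffusion. Assume that the design is regular, that \eqref{eq:slow} holds, and that $(h,a,K)\to(h_*,a_*,K_*)\in[0,1]\times[0,\infty]^2$. Then $\Rh$ converges narrowly in probability to the following law $\Q^*$.
\begin{enumerate}[label=(\roman*)]
\item If $K_*<\infty$, then $\Q^*$ is the unique minimizer of
\begin{equation}\label{eq:limF}
\R\mapsto\Ent(\R|\W)+K_*\int_0^1\!\!\int\rho^{h_*}_t(x)\,U_{a_*}(\R_t(x))\dd x\dd t .
\end{equation}
In particular $\Q^*=\W$ if $K_*=0$.
\item If $K_*=\infty$, then $\Q^*$ is the smooth gradient diffusion whose marginals $q^*_t$ are such that
\begin{equation}\label{eq:limq}
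\rho^{h_*}_t(x)\,\varphi_{a_*}(q^*_t(x))\quad\text{does not depend on }x.
\end{equation}
In this case, with $C$ depending only on $\X$, $\sigma$ and $\P$,
\begin{equation}\label{eq:tvlow}
\E\|\Rh-\Q^*\|_\TV\ge1-\exp\Big(-\frac1{Cn\lambda^2h^{d/2}}\Big)-o(1).
\end{equation}
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:Qinf} and~\ref{lem:Qfin} show that $\Q^*$ is well defined.

\begin{remark}
In case (ii) with $h_*=0$ and $0<a_*<\infty$, differentiating \eqref{eq:limq} gives $\nabla\log q^*=\frac{G(u)}{uG'(u)}\nabla\log\rho$, where $u=a_*/q^*$. The factor lies in $(1,2]$ by Lemma~\ref{lem:g}. At the critical bandwidth, gWOT exaggerates the contrasts of the true density.
\end{remark}

\begin{remark}
The limits in \cite[Theorem~2.3]{LZKS} cannot be exchanged. Fix $\lambda$, and let $\mathsf d$ be a bounded metric for narrow convergence. Every sequence of bandwidths that decays fast enough gives $K_*=0$. Hence, in the setting of Theorem~\ref{thm:limit}, $\lim_{T\to\infty}\limsup_{h\to0}\E\,\mathsf d(\Rh,\W)=0$: with the limits in this order, the data are forgotten.
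\end{remark}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Every subsequence has a further subsequence along which $(h,a,K)$ converges. By \eqref{eq:aK}, condition \eqref{eq:iff} says that every limit satisfies $h_*=0$, $K_*=\infty$ and $a_*\in\{0,\infty\}$. For such limits \eqref{eq:limq} gives $q^*=\rho$, so $\Q^*=\P$. To prove (i), we check that $\Q^*\neq\P$ for all other limits. Note that some $\rho_t$ is not constant, since otherwise the Fokker--Planck equation would give $\Delta\Psi\equiv0$.

Suppose $K_*<\infty$. By Lemma~\ref{lem:Qfin}, $\log(\mathrm d\Q^*/\mathrm d\W)$ is the time integral of a continuous function of $(t,X_t)$. If $\Q^*=\P$, then \ref{A:gir} gives $\Psi(1,X_1)=u(X_0)+\int_0^1V(t,X_t)\dd t$ for some continuous $u$ and $V$. This holds for every path, since $\W$ has full support. Changing a path on $[1-\eta,1]$ and letting $\eta\to0$ shows that $\Psi(1,\cdot)$ is constant, which is excluded.

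Suppose $K_*=\infty$ and $h_*>0$. Then $a_*=0$ because $\theta\to0$. So $q^*=\rho^{h_*}$, which differs from $\rho$ because $\Phi_{h_*}$ fixes only the constants.

Suppose $K_*=\infty$, $h_*=0$ and $0<a_*<\infty$. By Lemma~\ref{lem:g}, $s\varphi_{a_*}(s)$ is strictly increasing in $s$. So $q^*=\rho$ in \eqref{eq:limq} would force every $\rho_t$ to be constant. This proves (i).

In (ii), sufficiency is Theorem~\ref{thm:joint}. Conversely, convergence in total variation implies \eqref{eq:iff}, hence $\lambda,h\to0$. Then \eqref{eq:tvlow}, applied along subsequences with $\Q^*=\P$, forces $n\lambda^2h^{d/2}\to\infty$.
\end{proof}

It remains to prove Theorems~\ref{thm:joint} and~\ref{thm:limit}. The two proofs are independent.

\subsection{Proof of Theorem~\ref{thm:joint}}

Write $\hat\rho_j=k_h(\cdot,Y_j)$, so that $\E\hat\rho_j=\rho^h_{\tau_j}$. Put $\kappa=\max k_h$ and $\delta=\beta\sqrt{\kappa/n}$. By \ref{A:gauss}, $1\le\kappa\le Ch^{-d/2}$, and so $\delta^2\le C/(n\lambda^2h^{d/2})$. The next lemma bounds what a law can gain by fitting the noise. The functions $v_j$ will serve to identify the marginals of the limit.

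\begin{lemma}\label{lem:dev}
Let $v_j:\X\to(0,2]$ be deterministic continuous functions, and let $L>0$. With probability at least $1-2e^{-L}$, every $\R$ of finite entropy satisfies
\[
\sum_j\theta_j\int\hat\rho_j\log\frac{v_j\R_{\tau_j}}{\rho^h_{\tau_j}}\le\sum_j\theta_j\int(v_j-1)\R_{\tau_j}+\delta\big(\Ent(\R|\W)+2L+1\big).
\]
\end{lemma}

\begin{proof}
Let $\vartheta_j=\theta_j/\delta$. Then $\kappa\sum_j\vartheta_j^2=1$, and in particular $\vartheta_j\le1$. Define
\[
b_j=\vartheta_jv_j\,\hat\rho_j/\rho^h_{\tau_j},\qquad u_j=\log(1+b_j),\qquad\xi_j=\int\hat\rho_j^{\,2}/\rho^h_{\tau_j}.
\]
We have $\E b_j=\vartheta_jv_j$ and $\E\xi_j\le\kappa$. With $r_j=\R_{\tau_j}$, factor
\[
\frac{v_jr_j}{\rho^h_{\tau_j}}=\frac{r_ju_j}{\vartheta_j\hat\rho_j}\cdot\frac{b_j}{u_j}.
\]
For the first factor use $\log y\le y-1$. For the second use $b/\log(1+b)\le1+b/2$, then $v_j\le2$ and Jensen's inequality. This gives
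\[
\vartheta_j\int\hat\rho_j\log\frac{v_jr_j}{\rho^h_{\tau_j}}\le\vartheta_j\int(v_j-1)r_j+\int(u_j-\vartheta_jv_j)r_j+\vartheta_j\log(1+\vartheta_j\xi_j).
\]
By \ref{A:ent}, the last two terms, summed over $j$, are at most $\Ent(\R|\W)+\log Z_1+\log Z_2$, where
\[
Z_1=\W\Big(\prod_j\big[(1+b_j)e^{-\vartheta_jv_j}\big](X_{\tau_j})\Big),\qquad Z_2=\prod_j(1+\vartheta_j\xi_j)^{\vartheta_j}.
\]
These variables do not depend on $\R$. By independence $\E Z_1\le1$, and by Bernoulli's inequality $\E Z_2\le\prod_j(1+\vartheta_j^2\kappa)\le e$. Apply Markov's inequality to both, and multiply by $\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:joint}]
Let $H^*=\Ent(\P^*|\W)$. By \ref{A:contr} there is a law with marginals $\rho^h_t$ and entropy at most $e^{Ch}H^*$. Comparing its value of $J$ with that of $\Rh$ gives
\[
\Ent(\Rh|\W)\le e^{Ch}H^*+\sum_j\theta_j\int\hat\rho_j\log\frac{\Rh_{\tau_j}}{\rho^h_{\tau_j}}.
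\]
Fix $V\in C([0,1]\times\X)$ and put $V_j=V(\tau_j,\cdot)$. For large $T$ we may apply Lemma~\ref{lem:dev} with $v_j=e^{V_j/\beta}$. We have $\theta_j\log v_j=w_jV_j$ and $\theta_j(v_j-1)=w_j(V_j+O(\lambda))$. By Hoeffding's inequality, $\sum_jw_j\int V_j(\hat\rho_j-\rho^h_{\tau_j})\ge-\|V\|_\infty\sqrt{2L/n}$ with probability at least $1-e^{-L}$. So, with probability at least $1-3e^{-L}$,
\begin{equation}\label{eq:oracle}
(1-\delta)\Ent(\Rh|\W)+\sum_jw_j\int V_j\,(\rho^h_{\tau_j}-\Rh_{\tau_j})\le e^{Ch}H^*+\delta(2L+1)+C_V\big(\lambda+\sqrt{L/n}\big).
\end{equation}

Suppose first that $\delta\log T\to0$, and take $L=2\log T$. Since $1/n\le C\delta^2$, the right-hand side tends to $H^*$. Fix a countable dense set of functions $V$ that contains $0$. By the Borel--Cantelli lemma, almost surely each of them satisfies \eqref{eq:oracle} for all large $T$. The choice $V=0$ gives $\limsup\Ent(\Rh|\W)\le H^*$, so the sequence $\Rh$ is relatively compact. By \ref{A:ent} and \ref{A:riem}, every limit point $\R$ satisfies
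\[
\Ent(\R|\W)+\int_0^1\!\!\int V\,(\rho_t-\R_t)\dd x\dd t\le H^*
\]
for all $V$ in the dense set, hence for all continuous $V$. Therefore $\R_t=\rho_t$ for almost every $t$, and for every $t$ by continuity. Also $\Ent(\R|\W)\le H^*$, so $\R=\P^*$. Thus $\Rh\to\P^*$ narrowly and $\Ent(\Rh|\W)\to H^*$. Finally, by \ref{A:ent},
\[
\|\Rh-\P^*\|_\TV^2\le\Ent(\Rh|\W)+H^*-2\Ent\big(\tfrac12(\Rh+\P^*)\,\big|\,\W\big),
\]
and the right-hand side tends to $0$ by lower semicontinuity.

If we only know that $\delta\to0$, take $L=\delta^{-1/2}$. Every subsequence has a further subsequence along which $e^{-L}$ is summable, and the same argument applies to it. This gives convergence in probability.
\end{proof}

\subsection{Preliminaries for the proof of Theorem~\ref{thm:limit}}

From now on $\P$ is a smooth gradient diffusion and the design is regular.

\paragraph{The profile of a spike.}

\begin{lemma}\label{lem:g}
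\begin{enumerate}[label=(\roman*)]
\item The function $g$ is increasing and $1$-Lipschitz, $b-b^2/2\le g(b)\le b$, and $g(b)\asymp b/\log(2+b)$.
\item We have $g\le G\le2^{d/2}g$, and $\frac12\le uG'(u)/G(u)<1$ for $u>0$.
\item Each $\varphi_a$ is a decreasing diffeomorphism of $(0,\infty)$, and $s\varphi_a(s)\le1+s$. The map $a\mapsto\varphi_a$ is continuous from $[0,\infty]$ to $C^\infty_{\rm loc}(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\log f(b)$, so that $b=we^w$. Then $g'(b)=1/(1+w)\in[1-b,1]$ and
\[
\frac{bg'(b)}{g(b)}=\frac{w}{(1+w)(1-e^{-w})}.
\]
This ratio lies in $[\frac12,1)$, because $\frac w{1+w}<1-e^{-w}\le\min(1,w)\le\frac{2w}{1+w}$. Since $1+w\asymp\log(2+b)$, we get (i). It also follows that $g(by)/g(b)$ lies between $y$ and $\sqrt y$ for every $y>0$. Integration in $z$ gives (ii), and (ii) gives the first two claims of (iii).

The ratio above tends to $1$ as $b\to0$ and as $b\to\infty$. In both limits, therefore, $g(by)/g(b)\to y$, and $G(b)/g(b)\to1$ by dominated convergence. So $a\mapsto\varphi_a(s)$ is continuous on $[0,\infty]$ for each $s$. Now let $D=b\,\partial_b$ and $v=1/(1+w)$. Then $Dv=-v^2(1-v)$ and $D^2g=(1-v+v^2)Dg$. By induction $D^kg/Dg$ is a polynomial in $v$, so $|D^kg|\le C_kg$ and $|D^kG|\le C_kG$. All derivatives of $\varphi_a$ are thus locally bounded, uniformly in $a$. The Arzel\`a--Ascoli theorem completes the proof.
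\end{proof}

\paragraph{The cost of a spike.}
For $s,b>0$ define
\begin{equation}\label{eq:c}
c(s,b)=\min_{r>0}\Big\{r\log\frac rs-r+s-b\log r\Big\}=b-s\,g(b/s)-b\log\big(sf(b/s)\big).
\end{equation}
The minimum is attained at $r=sf(b/s)$, and $\partial_sc=-g(b/s)$. We average over the position of the sample:
\[
A_j(x,s)=\int c\big(s,\theta k_h(x,y)\big)\rho_{\tau_j}(y)\dd y,\qquad M_j(x,s)=\int g\big(\theta k_h(x,y)/s\big)\rho_{\tau_j}(y)\dd y .
\]
Then $\partial_sA_j=-M_j$.

\begin{lemma}\label{lem:M}
Uniformly in $j$, in $x$, and in $s$ in a compact subset of $(0,\infty)$,
\[
0\le M_j(x,s)\le C\theta,\qquad\big|nM_j(x,s)-K\rho^h_{\tau_j}(x)\varphi_a(s)\big|\le C\beta\theta^{1/(d+1)} .
\]
Under \eqref{eq:slow} the last bound tends to $0$.
\end{lemma}

\begin{proof}
The first claim follows from $g(b)\le b$. Put $M^0(s)=\frac\theta aG(a/s)=K\varphi_a(s)/n$, which is at most $\theta/s$. We estimate $M_j-\rho^h_{\tau_j}M^0$ in two ways.

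First, $|g(b)-b|\le b^2/2$ and $\theta k_h\le Ca$. So $M_j$ and $\rho^h_{\tau_j}M^0$ both equal $\theta\rho^h_{\tau_j}/s+O(\theta a)$.

Second, let $\gamma_h$ and $r_0$ be as in \ref{A:param}. A change of variables gives $M^0(s)=|\X|^{-1}\int_{\mathbb R^d}g(\theta\gamma_h(z)/s)\dd z$. In the integral defining $M_j$, discard the region $\dist(x,y)>r_0$ and write $y=\exp_xz$, so that $\rho_{\tau_j}(y)\dd y=(\rho_{\tau_j}(x)+O(|z|))\dd z/|\X|$. Then replace $k_h$ by $\gamma_h$, drop the term $O(|z|)$, and extend the integral to $\mathbb R^d$. Since $g$ is $1$-Lipschitz and $g(0)=0$, each step costs at most $C\theta\sqrt h$, by \ref{A:gauss} and \ref{A:param}. As $\rho^h-\rho=O(h)$, the difference is $O(\theta\sqrt h)$.

To conclude, note that $\min(a,\sqrt h)\le a^{1/(d+1)}(\sqrt h)^{d/(d+1)}\le C\theta^{1/(d+1)}$, and that $(\beta\theta^{1/(d+1)})^{d+1}=\beta^{d+2}/n\to0$ under \eqref{eq:slow}.
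\end{proof}

\paragraph{The limiting laws.}
We call a law $\Q$ \emph{additive} if
\[
\ell_\Q:=\log\frac{\mathrm d\Q}{\mathrm d\W}=u_0(X_0)+u_1(X_1)+\int_0^1V(t,X_t)\dd t
\]
with $u_0,u_1,V$ continuous. Its \emph{size} is $\|u_0\|_\infty+\|u_1\|_\infty+\|V\|_\infty$. An additive law is Markov. Its density with respect to $\W$, and hence each of its marginals, is bounded above and below in terms of the size.

\begin{lemma}\label{lem:Qinf}
For $(a,h)\in[0,\infty]\times[0,1]$ there is a unique curve of probability densities $q_t$ such that $\rho^h_t\varphi_a(q_t)$ is constant in space for each $t$. It is the curve of marginals of a unique smooth gradient diffusion $\Q^{a,h}$. These laws are additive, with uniformly bounded size, and $(a,h)\mapsto\ell_{\Q^{a,h}}$ is continuous for the supremum norm.
\end{lemma}

\begin{proof}
We must take $q_t=\varphi_a^{-1}(\gamma(t)/\rho^h_t)$ for some $\gamma(t)>0$. As a function of $\gamma(t)$, the mass of $q_t$ decreases from $\infty$ to $0$ with nonzero derivative. So $\gamma(t)$ is unique. By the implicit function theorem and Lemma~\ref{lem:g}(iii), $q$ is smooth and positive, and depends continuously on $(a,h)$ in $C^\infty([0,1]\times\X)$.

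The gradient diffusion with potential $\Psi'$ started from $q_0$ has marginals $q_t$ exactly when
\[
\operatorname{div}(q_t\nabla\Psi'(t,\cdot))=\partial_tq_t-\tfrac{\sigma^2}2\Delta q_t .
\]
The right-hand side has mean zero, so this elliptic equation has a unique solution of mean zero. By elliptic regularity the solution is smooth and depends continuously on $q$. The remaining claims follow from \ref{A:gir} and the compactness of the parameter set.
\end{proof}

\begin{lemma}\label{lem:Qfin}
If $K_*<\infty$, then \eqref{eq:limF} has a unique minimizer $\Q^*$. Its marginals $q^*_t(x)$ are continuous and positive on $[0,1]\times\X$, and for some constant $Z$,
\begin{equation}\label{eq:gibbs}
\ell_{\Q^*}=\int_0^1V^*(t,X_t)\dd t-\log Z,\qquad V^*=K_*\,\rho^{h_*}\varphi_{a_*}(q^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $s_0=\exp(-K_*(1+\|\rho\|_\infty))$ and $\tilde\varphi(s)=\varphi_{a_*}(\max(s,s_0))$. The function $\tilde U(s)=-\int_1^s\tilde\varphi$ is convex, Lipschitz and $C^1$. It satisfies $\tilde U\le U_{a_*}$, with equality on $[s_0,\infty)$.

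Replace $U_{a_*}$ by $\tilde U$ in \eqref{eq:limF}. The second term becomes a convex Lipschitz function of $\mathrm d\R/\mathrm d\W\in L^1(\W)$, and the sublevel sets of the entropy are weakly compact in that space. So there is a minimizer $\Q^*$, with marginals $q^*$. Put $V^*=K_*\rho^{h_*}\tilde\varphi(q^*)$, which is bounded and nonnegative. Differentiating the second term along segments and using the convexity of the first, we see that $\Q^*$ also minimizes $\Ent(\R|\W)-\R(\int_0^1V^*(t,X_t)\dd t)$. Hence $\ell_{\Q^*}$ has the form in \eqref{eq:gibbs}. By Lemma~\ref{lem:g}(iii),
\[
\log Z=\iint V^*q^*-\Ent(\Q^*|\W)\le K_*\iint\rho^{h_*}(1+q^*)\le-\log s_0 .
\]
Therefore $q^*\ge1/Z\ge s_0$, and the truncation is inactive. So $\Q^*$ minimizes \eqref{eq:limF}, uniquely by strict convexity.

Finally, $Zq^*=\psi^-\psi^+$, where $\psi^+_t(x)=\W(\exp\int_t^1V^*(u,X_u)\dd u\mid X_t=x)$ and $\psi^-$ is its analogue on $[0,t]$. Duhamel's formula $\psi^+_t=1+\int_t^1\Phi_{\sigma^2(u-t)/2}(V^*_u\psi^+_u)\dd u$ shows that $\psi^+$ is continuous. The same holds for $\psi^-$ by reversibility.
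\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

The minimum of $J$ may diverge, because of the spikes. We prove lower and upper bounds on its expectation that agree up to $o(1)$. In the next two propositions $\Q$ is a deterministic additive law, $q_j=\Q_{\tau_j}$, and constants may depend on a bound for the size of $\Q$.

Let $\mu=\bigotimes_j\rho_{\tau_j}$ be the law of the data $Y$. Let $\Gamma$ be the joint law of $(X,Y)$ when $Y\sim\mu$ and, given $Y$, the path $X$ has law $\Rh$. The law of $X$ under $\Gamma$ is $\Rb=\E\Rh$, and we write $\bar r_j=\Rb_{\tau_j}$.

We compare $\Gamma$ with a model in which the path is drawn first. Let $s=(s_j)$ be deterministic measurable functions on $\X$, bounded above and away from zero. Define the probability measure
\[
\Pi^s(\mathrm dX,\mathrm dy)=\Q(\mathrm dX)\,\mu(\mathrm dy)\prod_j\frac{f\big(\theta k_h(X_{\tau_j},y_j)/s_j(X_{\tau_j})\big)}{1+M_j(X_{\tau_j},s_j(X_{\tau_j}))}.
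\]
Under $\Pi^s$ the path has law $\Q$. Given the path, the samples are independent and biased towards it. We abbreviate $M_j(x,s_j(x))$ to $M_j(s_j)$, and likewise for $A_j$.

\begin{prop}\label{prop:low}
For every such $s$,
\[
\E J(\Rh)\ge\Ent(\Gamma|\Pi^s)+\Rb(\ell_\Q)+\sum_j\int\big[A_j(s_j)-M_j(s_j)(\bar r_j-s_j)\big]\dd x .
\]
\end{prop}

\begin{proof}
Write $r_j=\Rh_{\tau_j}$, $b_j=\theta k_h(\cdot,Y_j)$ and $f_j=f(b_j/s_j)$. Since $\E\Ent(\Rh|\W)=\Ent(\Gamma|\W\otimes\mu)$, a change of reference measure gives
\[
\E J(\Rh)=\Ent(\Gamma|\Pi^s)+\Rb(\ell_\Q)-\sum_j\int\bar r_j\log(1+M_j(s_j))+\sum_j\E\int\big(r_j\log f_j-b_j\log r_j\big).
\]
Because $b_j=s_jf_j\log f_j$, the last integrand is smallest when $r_j=s_jf_j$. By \eqref{eq:c} it is therefore at least $c(s_j,b_j)+s_jg(b_j/s_j)$, whose expectation is $A_j(s_j)+s_jM_j(s_j)$. We conclude with $\log(1+M_j)\le M_j$.
\end{proof}

For the upper bound we freeze the path on a grid of times, and add the spikes to the bridges in between. The grid is fine enough that a bridge rarely meets two spikes. It is coarse enough that one spike hardly changes the normalization of a bridge.

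\begin{prop}\label{prop:up}
Let $m\in\{1,\dots,T\}$ and $\varepsilon=m/T$. There are a deterministic partition of $[0,1]$ of mesh at most $2\varepsilon$, and a law $\Rt$ depending on the data, with the following properties. The positions of the path at the points of the partition have the same joint law under $\Rt$ as under $\Q$, and
\[
\E J(\Rt)\le\Q(\ell_\Q)+\sum_j\int A_j(q_j)\dd x+C\beta^2\varepsilon+C\beta\big(\theta\varepsilon^{-d/2}\big)^{2/(d+2)} .
\]
\end{prop}

\begin{proof}
Cut $[0,1]$ into intervals $B$ with endpoints in $\frac1T\mathbb Z$ and lengths in $[\varepsilon,2\varepsilon)$. Write $j\in B$ if $\tau_j\in B$. There are at most $1/\varepsilon$ intervals, each with at most $2\varepsilon n$ samples. Let $\mathcal S$ be the $\sigma$-algebra generated by the positions at all the endpoints. Define
\[
g_j(x)=g\Big(\frac{\theta k_h(x,Y_j)}{q_j(x)}\Big),\qquad S_B=\sum_{j\in B}g_j(X_{\tau_j}),\qquad z_j=\Q\big(g_j(X_{\tau_j})\,\big|\,\mathcal S\big),\qquad z_B=\sum_{j\in B}z_j,
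\]
and set
\[
\Rt=\prod_B\frac{1+S_B}{1+z_B}\;\Q .
\]
Under $\Q$ and given $\mathcal S$, the factors are independent and have mean one. So $\Rt$ is a probability measure that agrees with $\Q$ on $\mathcal S$. On the paths restricted to $B$, its density with respect to $\Q$ is the single factor indexed by $B$. Since $g(b)\le b$,
\begin{equation}\label{eq:small}
\E g_j(x)\le C\theta\ \text{ for all }x,\qquad\int g_j\dd x\le C\theta .
\end{equation}

\emph{Step 1: the entropy.} Let $\Lambda(S)=(1+S)\log(1+S)-S\ge0$. Conditioning on $\mathcal S$ gives
\[
\Ent(\Rt|\Q)=\sum_B\Q\Big(\frac{\Lambda(S_B)+z_B}{1+z_B}-\log(1+z_B)\Big)\le\sum_B\Q(\Lambda(S_B)).
\]
As $\Lambda(0)=0$ and $\Lambda''\le1$, we have $\Lambda(\sum_jy_j)\le\sum_j\Lambda(y_j)+\sum_{j<k}y_jy_k$ for $y_j\ge0$. By independence and \eqref{eq:small}, each cross term has expectation at most $C\theta^2$. In total they contribute at most $C\varepsilon^{-1}(\varepsilon n\theta)^2=C\beta^2\varepsilon$.

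Next, $\Ent(\Rt|\W)=\Ent(\Rt|\Q)+\Rt(\ell_\Q)$. The laws $\Rt$ and $\Q$ have the same marginals at times $0$ and $1$. For $t\in B$,
\[
\E\|\Rt_t-\Q_t\|_{L^1}\le\E\,\Q(|S_B-z_B|)\le2\,\E\,\Q(S_B)\le C\beta\varepsilon .
\]
Since $\Q$ is additive and $\beta\ge\sigma^{-2}$, we obtain
\begin{equation}\label{eq:step1}
\E\Ent(\Rt|\W)\le\Q(\ell_\Q)+\sum_j\E\int q_j\Lambda(g_j)+C\beta^2\varepsilon .
\end{equation}

\emph{Step 2: the data-fitting term.} Let $j\in B=[t,t']$ and $\alpha=2/(d+2)$. From $S_B\ge g_j(X_{\tau_j})$ and Jensen's inequality,
\begin{equation}\label{eq:step2}
\log\Rt_{\tau_j}(x)\ge\log\big(q_j(1+g_j)\big)(x)-\Q\big(\log(1+z_B)\,\big|\,X_{\tau_j}=x\big).
\end{equation}
We must multiply the last term by $\theta k_h(x,Y_j)$, integrate in $x$, take the expectation and sum over $j$. We use
\[
\log(1+z_B)\le\sum_{k\in B,\,k\ne j}z_k+\frac{z_j^\alpha}{\alpha}.
\]
For $k\neq j$, the variable $z_k$ is independent of $Y_j$, and $\E z_k\le C\theta$ for every path. These terms contribute at most $Cn\theta\cdot\varepsilon n\theta=C\beta^2\varepsilon$.

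For the remaining term let $u=\tau_j-t$ and $u'=t'-\tau_j$. The conditional density of $X_{\tau_j}$ given $\mathcal S$ under $\Q$ is at most $C$ times that under $\W$, which is $p_u(X_t,\cdot)p_{u'}(\cdot,X_{t'})/p_{u+u'}(X_t,X_{t'})$. By \eqref{eq:small} and \ref{A:gauss},
\[
z_j\le\bar z_j:=\frac{C\theta\,(uu')^{-d/2}}{p_{u+u'}(X_t,X_{t'})} ,
\]
and $\bar z_j$ does not depend on the data. Since $\E k_h(x,Y_j)\le Cq_j(x)$, the contribution of $z_j^\alpha$ is at most
\[
C\theta\,\W(\bar z_j^\alpha)\le C\theta^{1+\alpha}(uu')^{-\alpha d/2}\iint p_{u+u'}^{1-\alpha}\le C\theta^{1+\alpha}\Big(\frac1u+\frac1{u'}\Big)^{\alpha d/2}.
\]
Here we used $\iint p_v^{1-\alpha}\le Cv^{\alpha d/2}$, which follows from \ref{A:gauss}. As $\tau_j$ runs through the sampling times in $B$, both $u$ and $u'$ run through $\frac1{2T},\frac3{2T},\dots$ up to the length of $B$. Because $\alpha d/2<1$, the average of $(1/u+1/u')^{\alpha d/2}$ over $j\in B$ is at most $C\varepsilon^{-\alpha d/2}$. The sum over all $j$ is thus at most $C\beta(\theta\varepsilon^{-d/2})^\alpha$.

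Finally, the main terms of \eqref{eq:step1} and \eqref{eq:step2} add up to $\sum_j\int A_j(q_j)$, because $q_j(1+g_j)$ is the minimizer in \eqref{eq:c} for $s=q_j$ and $b=\theta k_h(\cdot,Y_j)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
If $K_*<\infty$, let $\Q=\Q^*$. If $K_*=\infty$, let $\Q=\Q^{a,h}$, and note that $\Q^*=\Q^{a_*,h_*}$. In both cases the size of $\Q$ is bounded and $\ell_\Q\to\ell_{\Q^*}$ uniformly.

Let $\zeta=n\lambda^{2+3d/2}$, and apply Proposition~\ref{prop:up} with $m=\lceil T\lambda^2\zeta^{-1/d}\rceil$. Both error terms vanish under \eqref{eq:slow}, because
\[
\beta^2\varepsilon\le C\zeta^{-1/d}+\frac C{T\lambda^2},\qquad\beta^{(d+2)/2}\,\theta\,\varepsilon^{-d/2}\le C\zeta^{-1/2}.
\]
By \ref{A:ent}, the convexity of the data-fitting term and the minimality of $\Rh$, we have $J(\Rt)-J(\Rh)\ge\|\Rt-\Rh\|_\TV^2$. Subtract the bound of Proposition~\ref{prop:low} with $s_j=q_j$, and write $\Pi$ for the corresponding $\Pi^s$. We get
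\begin{equation}\label{eq:key}
\E\|\Rt-\Rh\|_\TV^2+\Ent(\Gamma|\Pi)\le D_T+o(1),\qquad D_T=(\Q-\Rb)\Big(\ell_\Q-\sum_jM_j(q_j)(X_{\tau_j})\Big).
\end{equation}
Note that $\Ent(\Rb|\Q)\le\Ent(\Gamma|\Pi)$. So whenever $D_T$ is bounded, $\Ent(\Rb|\W)$ is bounded and the sequence $\Rb$ is relatively compact. We first show that $D_T\to0$.

\emph{Step 1: the case $K_*<\infty$.} By Lemma~\ref{lem:M} and \eqref{eq:gibbs}, the functional in $D_T$ equals
\[
-\log Z+\int_0^1V^*(t,X_t)\dd t-\frac1T\sum_{i=1}^TV^*(t_i,X_{t_i})+o(1),
\]
uniformly on $\Omega$. So $D_T$ is bounded, the sequence $\Rb$ is relatively compact, and $D_T\to0$ by \ref{A:riem}.

\emph{Step 2: the case $K_*=\infty$.} Now $\rho^h_{\tau_j}\varphi_a(q_j)$ is constant in space. Lemma~\ref{lem:M} therefore gives $D_T=(\Q^*-\Rb)(\ell_{\Q^*})+o(1)$, which is bounded. The integral of $\ell_{\Q^*}$ is narrowly continuous and depends only on the marginals. So it is enough to show that every limit point of $\Rb$ has the marginals of $\Q^*$.

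Fix a small $\eta>0$, and apply Proposition~\ref{prop:low} again, with $s_j=q_j+\eta\operatorname{sign}(\bar r_j-q_j)$. Comparing with Proposition~\ref{prop:up} gives
\[
\sum_j\int\Big[-\int_{q_j}^{s_j}M_j(x,u)\dd u-M_j(s_j)(\bar r_j-s_j)\Big]\dd x\le C .
\]
By Lemma~\ref{lem:M}, replacing $M_j$ by $\frac Kn\rho^h_{\tau_j}\varphi_a$ changes the left-hand side by $o(1)$. We then use the identity
\[
-\int_q^s\varphi_a-\varphi_a(s)(r-s)=\int_q^s\big(\varphi_a(s)-\varphi_a(u)\big)\dd u+\big(\varphi_a(q)-\varphi_a(s)\big)(r-q)-\varphi_a(q)(r-q)
\]
with $(q,s,r)=(q_j,s_j,\bar r_j)$. By Lemma~\ref{lem:g}(iii), $1/C\le-\varphi_a'\le C$ on the relevant range. So the first term on the right is at least $-C\eta^2$, and the second is at least $\eta|\bar r_j-q_j|/C$. The third has integral zero against $\rho^h_{\tau_j}$. Hence
\[
\frac\eta n\sum_j\|\bar r_j-q_j\|_{L^1}\le C\eta^2+\frac CK .
\]
Let $T\to\infty$ and then $\eta\to0$. We find $\frac1T\sum_i\|\Rb_{t_i}-\Q_{t_i}\|_{L^1}\to0$. By \ref{A:riem}, every limit point of $\Rb$ has the marginals of $\Q^*$ at almost every time, and so at every time by continuity. Thus $D_T\to0$.

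\emph{Step 3: narrow convergence.} In both cases, \eqref{eq:key} and Pinsker's inequality now give
\begin{equation}\label{eq:close}
\E\|\Rt-\Rh\|_\TV\to0,\qquad\|\Gamma-\Pi\|_\TV\to0,\qquad\|\Rb-\Q^*\|_\TV\to0 .
\end{equation}
Let $F$ be bounded and continuous on $\Omega$. Let $F_T(X)$ be the value of $F$ on the path that interpolates $X$ at the points of the partition by minimizing geodesics, chosen measurably. Since $\varepsilon\to0$, we have $F_T\to F$ pointwise and boundedly. Moreover $\Rt(F_T)=\Q(F_T)$. By \eqref{eq:close},
\[
\E|\Rh(F)-\Q^*(F)|\le\Rb(|F-F_T|)+\E|\Rh(F_T)-\Rt(F_T)|+|\Q(F_T)-\Q^*(F)|\to0 .
\]
Narrow convergence is determined by countably many functions $F$, so $\Rh\to\Q^*$ in probability.

\emph{Step 4: proof of \eqref{eq:tvlow}.} Let $K_*=\infty$. By \eqref{eq:close},
\[
\E\|\Rh-\Q^*\|_\TV=\|\Gamma-\Q^*\otimes\mu\|_\TV=\|\Pi-\Q\otimes\mu\|_\TV+o(1).
\]
The last distance is at least one minus the Hellinger affinity. Given the path, both laws are products. So the affinity is $\Q(\prod_j\pi_j(X_{\tau_j}))$, where, with $g_j$ as in Proposition~\ref{prop:up},
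\[
\pi_j(x)^2=\frac{\big(\E\sqrt{1+g_j(x)}\big)^2}{1+\E g_j(x)}=1-\frac{\operatorname{Var}\sqrt{1+g_j(x)}}{1+\E g_j(x)} .
\]
We have $(\sqrt{1+g}-1)^2\ge\frac18\min(g,g^2)$ and $\sqrt{1+g}-1\le g$. By \eqref{eq:small}, the variance is at least $\frac18\E\min(g_j,g_j^2)-C\theta^2$. The event $\dist(x,Y_j)\le\sqrt h$ has probability at least $h^{d/2}/C$, which is of order $\theta/a$. On this event $g_j(x)\ge g(a)/C$, by \ref{A:gauss} and Lemma~\ref{lem:g}(i). Treating $a\le1$ and $a\ge1$ separately, we get
\[
n\operatorname{Var}\sqrt{1+g_j(x)}\ge\frac{\beta}{Ca}\min\big(g(a),g(a)^2\big)-Cn\theta^2\ge\frac{\min(K,\beta a)}{C}-o(1).
\]
The affinity is therefore at most $\exp(-\min(K,\beta a)/C)+o(1)$. Since $K\to\infty$ and $\beta a\asymp1/(n\lambda^2h^{d/2})$, this is \eqref{eq:tvlow}.
\end{proof}

\section{Discussion}\label{sec:disc}

The bandwidth enters \eqref{eq:gwot} only to make the data-fitting term meaningful, but it decides what is estimated. If $\lambda,h\to0$ with $n\lambda^2h^{d/2}\to\infty$, the probabilities of all events on path space are estimated consistently. If $n\lambda^2h^{d/2}\to0$ while \eqref{eq:slow} and \eqref{eq:iff} hold, continuous statistics of the path are still estimated consistently, although $\|\Rh-\P\|_\TV\to1$. By \eqref{eq:close}, a sampled path then looks like a draw from $\P$ onto which some of the data points have been moved.

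\subsection{Prospects for future work}

Theorems~\ref{thm:main} and~\ref{thm:limit} cover every bandwidth, but not every penalty. Condition \eqref{eq:slow} comes from Proposition~\ref{prop:up}, and we do not claim that its exponents are optimal. For smaller $\lambda$ we prove only the sufficient condition of Theorem~\ref{thm:joint}. The same is true for irregular designs and for diffusions that are not smooth. It would also be useful to find the corresponding thresholds for the functional of \cite{CZHS}, to which our results do not directly apply.

\appendix
\section{Background on entropy and the heat kernel}\label{app}

\begin{enumerate}[label=(A\arabic*)]

\item\label{A:ent} \emph{Entropy} \cite[Appendix~B]{LZKS}. The functional $\Ent(\cdot|\W)$ is narrowly lower semicontinuous and has compact sublevel sets. For bounded measurable $F$ we have $\R(F)\le\Ent(\R|\W)+\log\W(e^F)$, with equality exactly when $\R$ is proportional to $e^F\W$. Moreover
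\[
2\Ent\big(\tfrac12(\R+\R')\,\big|\,\W\big)\le\Ent(\R|\W)+\Ent(\R'|\W)-\|\R-\R'\|_\TV^2 .
\]

\item\label{A:gir} \emph{Gradient diffusions} \cite[Proposition~2.11 and Theorem~2.1]{LZKS}. Let $\P$ be the law of \eqref{eq:sde}, with $\Psi\in C^2$ and $\P_0$ of finite entropy. Then
\[
\log\frac{\mathrm d\P}{\mathrm d\W}=\log\P_0(X_0)+\frac1{\sigma^2}\Big(\Psi(0,X_0)-\Psi(1,X_1)+\int_0^1\Big[\partial_t\Psi-\tfrac12|\nabla\Psi|^2+\tfrac{\sigma^2}2\Delta\Psi\Big](t,X_t)\dd t\Big),
\]
and $\P$ is the unique minimizer of $\Ent(\cdot|\W)$ among the laws with its marginals.

\item\label{A:contr} \emph{Heat flow} \cite[Propositions~2.16 and~2.18]{LZKS}. There is $C$, depending only on a lower bound for the Ricci curvature, with the following property. If $\Ent(\R|\W)<\infty$ and $h\ge0$, some law with marginals $\Phi_h\R_t$ has entropy at most $e^{Ch}\Ent(\R|\W)$.

\item\label{A:riem} \emph{Riemann sums.} Let $V\in C([0,1]\times\X)$ and suppose $\max_i\omega_i\to0$. The difference $\sum_i\omega_iV(t_i,X_{t_i})-\int_0^1V(t,X_t)\dd t$ is bounded. It tends to $0$ uniformly on compact subsets of $\Omega$, since these are equicontinuous. By Prokhorov's theorem, its integral tends to $0$ along every relatively compact sequence of laws.

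\item\label{A:gauss} \emph{Gaussian bounds} \cite{LY}. For $t>0$ in a bounded range,
\[
C^{-1}t^{-d/2}e^{-C\dist(x,y)^2/t}\le k_t(x,y)\le Ct^{-d/2}e^{-\dist(x,y)^2/(Ct)} .
\]

\item\label{A:param} \emph{Short-time expansion} \cite[Chapter~VI]{Cha}. Let $\gamma_h(z)=|\X|(4\pi h)^{-d/2}e^{-|z|^2/4h}$. There is $r_0>0$, smaller than the injectivity radius, such that uniformly in $x\in\X$, $|z|\le r_0$ and $h\in(0,1]$,
\[
k_h(x,\exp_xz)=\gamma_h(z)\big(1+O(|z|^2+h)\big)+O(h).
\]

\end{enumerate}

\end{document}
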